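# Ordinal Regression by Extended Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction theorem of Li and Lin bounds the cost of an ordinal prediction by a weighted 0/1 loss on threshold questions, provided that the costs are convex or the binary classifier is rank-monotonic. We remove this proviso and determine the price of removing it. Our reduction reads the binary answers along a search tree. It applies to every V-shaped cost matrix and every binary classifier, and contains the original theorem as a special case. We also prove a converse: for each cost matrix, every deterministic reduction to threshold questions is matched by a single tree within a factor of 2, on all ranks simultaneously. Against randomized reductions the factor is 3. For $K$ ranks, the constant in the Li–Lin error bound grows by a factor of at most $t_K=\min\{t:\binom{2t}{t}\ge K\}\sim\frac12\log_2K$. No deterministic reduction can guarantee a factor below $t_K-1$.

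## 1 Introduction

In ordinal regression the label to be predicted is one of $K$ ordered ranks, such as the stages of a disease. A prediction far from the true stage should cost at least as much as a near one. The cost need not be convex in the distance, however. Once a prediction leads to the wrong treatment, a further error may matter little.

Li and Lin [1] reduced this problem to one weighted binary problem made of the threshold questions "does the rank exceed $k$?", which Frank and Hall [2] had treated separately. Their ranking rule counts the positive answers. Their main theorem says that the weighted binary loss bounds the cost of this rule *if the classifier is rank-monotonic or the costs are convex*. The journal version [3] adds example-dependent costs and regret bounds under the same condition. Later work enforces monotonicity through the model [4] or studies the consistency of surrogate losses [5]. These results give no error bound for nonconvex costs when the binary classifier is a black box whose answers may contradict each other.

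General multiclass reductions do accept black boxes. The reduction of Beygelzimer et al. [6] multiplies the binary error by twice the expected sum of all $K$ costs, which can be of order $K$ times the Li–Lin constant. Filter trees and error-correcting tournaments [7] are trained in several rounds, each depending on the classifiers already learned. Output codes [8] achieve a constant factor for the classification cost, but their questions ignore the order of the ranks.

In this paper, we keep the setting of [1], with threshold questions and one round of training, and allow any weights and any ranking rule. We give a reduction that needs neither monotonicity nor convexity, and we show that its constant is nearly the best possible *for each individual cost matrix*. Decoding along a tree is an old idea [9], and so is its logarithmic error bound for the classification cost [6]. Our contributions are the cost-sensitive weights, the proof that no other weights or rule can do much better, and the resulting sharp constants.

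Section 2 proves the reduction theorem and its converse. Section 3 shows how to choose the tree, and Section 4 derives generalization bounds. Section 5 compares the reduction with counting and with output codes, and Section 6 concludes.

## 2 The reduction framework

Let $K\ge2$, and write $[a,b]$ for the integers from $a$ to $b$. Examples $(\mathbf x,y)$ with $y\in[1,K]$ are drawn from a distribution $P$. Predicting $k$ when the rank is $y$ costs $\mathcal C_{y,k}$. As in [1], we assume throughout that $\mathcal C_{y,y}=0$, that all other entries are positive, and that each row is *V-shaped*: nonincreasing on $[1,y]$ and nondecreasing on $[y,K]$. Put

$$c_y=\mathcal C_{y,1}+\mathcal C_{y,K},\qquad c=\max_y c_y,\qquad c_y^\circ=\mathcal C_{y,y-1}+\mathcal C_{y,y+1},$$

where entries outside the matrix count as zero.

A binary classifier $f(\mathbf x,k)$ produces an answer vector $z\in\{0,1\}^{K-1}$ with $z_k=[\![f(\mathbf x,k)>0]\!]$, where $[\![\cdot]\!]$ is the indicator. The classifier is *rank-monotonic* if it is nonincreasing in $k$. The correct answers for rank $y$ are $z^y_k=[\![y>k]\!]$. Given nonnegative weights $W_{y,k}$, define

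$$L_y(z)=\sum_{k=1}^{K-1}W_{y,k}[\![z_k\ne z_k^y]\!],\qquad W_y[a,b]=\sum_{k=a}^bW_{y,k},\qquad |W_y|=W_y[1,K-1].$$

A *reduction* is a pair $(W,r)$, where $r$ maps answer vectors to ranks, such that

$$\mathbb E\,\mathcal C_{y,r(z)}\le L_y(z)\qquad\text{for all }y\text{ and all }z. \tag{1}$$

The expectation is over the internal randomness of $r$, if any. We call $|W_y|$ the *mass* of rank $y$. The mass is the factor that converts a binary error rate into an ordinal cost (Section 4), so we want it to be small.

Li and Lin use the weights $w_{y,k}=|\mathcal C_{y,k}-\mathcal C_{y,k+1}|$, which have mass $c_y$, and the counting rule $1+\sum_kz_k$. This pair satisfies (1) when the rows are convex. Without convexity, the weights $w$ may admit no valid rule at all. For example, take $K=3$ and the *classification cost* $\mathcal C_{y,k}=[\![y\ne k]\!]$. The vector $z=(0,1)$ then has zero loss for both $y=1$ and $y=3$.

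### 2.1 Reducing ordinal regression with a search tree

Call $[a,b]$ a *convex block* if, for every $y\in[a,b]$, the differences $\mathcal C_{y,k+1}-\mathcal C_{y,k}$ are nondecreasing over $k\in[a,b-1]$. Every singleton is a convex block.

A *search tree* $T$ is a binary tree of intervals with root $[1,K]$. An internal node $[a,b]$ has a *split* $m\in[a,b-1]$, a left child $[a,m]$ and a right child $[m+1,b]$. Every leaf must be a convex block. The tree is *fine* if all leaves are singletons. The *path of $y$* consists of the nodes containing $y$.

The rule $r_T$ starts at the root. At a split $m$, it moves left if $z_m=0$ and right if $z_m=1$. On reaching a leaf $[a,b]$, it outputs $a+\sum_{k=a}^{b-1}z_k$.

We weight each split by the largest cost that a wrong turn there can cause:

$$W^T_{y,k}=\begin{cases}\mathcal C_{y,b}&\text{if $k$ is the split of a node $[a,b]\ni y$ and $y\le k$},\\ \mathcal C_{y,a}&\text{if $k$ is the split of a node $[a,b]\ni y$ and $y>k$},\\ w_{y,k}&\text{if $k$ and $k+1$ both lie in the leaf containing $y$},\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

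To express the mass of these weights, define the *search cost* of $y$ by

$$S_y(T)=\sum_{\text{splits $m$ on the path of }y}d_{y,m},\qquad d_{y,m}=\min\{\mathcal C_{y,m},\mathcal C_{y,m+1}\}.$$

Thus $d_{y,m}=\mathcal C_{y,m}$ for $y\le m$, and $d_{y,m}=\mathcal C_{y,m+1}$ for $y>m$. This is a version, for two-way comparisons, of the objective that Leng and Kempe [10] study in binary search with distance-dependent costs.

**Theorem 1 (unconditional reduction)** *For every V-shaped $\mathcal C$ and every search tree $T$, the pair $(W^T,r_T)$ is a deterministic reduction, and*

$$|W^T_y|=c_y+S_y(T)\qquad\text{for every }y.$$

PROOF Fix $y$ and $z$. Suppose the descent leaves the path of $y$ at a split $m$. Then $z_m\ne z_m^y$, and the output lies in the child that does not contain $y$. By the V-shape, its cost is at most $W^T_{y,m}$.

Otherwise the descent ends in the leaf $[a,b]$ containing $y$. Let $v$ be the output and let $\delta_k=\mathcal C_{y,k+1}-\mathcal C_{y,k}$. We repeat the convexity argument of [1]. Exactly $v-a$ of $z_a,\dots,z_{b-1}$ equal 1, and $\delta_k$ is nondecreasing on this range. Hence

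$$\mathcal C_{y,v}=\mathcal C_{y,a}+\sum_{k=a}^{v-1}\delta_k\le\mathcal C_{y,a}+\sum_{k=a}^{b-1}\delta_kz_k=\sum_{k=a}^{b-1}\delta_k(z_k-z^y_k)=\sum_{k=a}^{b-1}w_{y,k}[\![z_k\ne z_k^y]\!].$$

This proves (1).

For the mass, let $m_1>\dots>m_j$ be the splits on the path of $y$ that are at least $y$, and put $m_0=K$. The node with split $m_i$ has right endpoint $m_{i-1}$, and the leaf of $y$ has right endpoint $m_j$. The leaf weights at positions $k\ge y$ sum to $\mathcal C_{y,m_j}$. Therefore

$$W^T_y[y,K-1]=\sum_{i=1}^j\mathcal C_{y,m_{i-1}}+\mathcal C_{y,m_j}=\mathcal C_{y,K}+\sum_{i=1}^jd_{y,m_i}.$$

Symmetrically, $W^T_y[1,y-1]$ equals $\mathcal C_{y,1}$ plus the terms $d_{y,m}$ of the splits $m<y$ on the path. ∎

Both cases of the Li–Lin theorem are retained. If the rows are convex, the tree with a single node gives exactly their weights and their rule. If $f$ is rank-monotonic, then $z=z^v$ for some $v$, and every $r_T$ outputs $v$, as counting does. Their bound for that case therefore holds for $r_T$ as well.

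### 2.2 Optimality of search trees

A fine tree ignores most of the answers. One might expect a rule that uses all of them, such as a weighted vote, to need much less mass. We show that this is not so for any cost matrix. The proof uses only correct answer vectors and vectors with one reversal.

**Lemma 1** *Every reduction $(W,r)$ has the following properties.*

*(a) For every $y$, we have $|W_y|\ge c_y$. Also $W_{y,y}\ge\mathcal C_{y,y+1}$ if $y<K$, and $W_{y,y-1}\ge\mathcal C_{y,y-1}$ if $y>1$.*

*(b) For all $y<v<y'$ there is $\pi\in[0,1]$ such that*

$$W_y[v,y'-1]\ge\pi\,\mathcal C_{y,v}\qquad\text{and}\qquad W_{y'}[y,v-1]\ge(1-\pi)\,\mathcal C_{y',v}.$$

*If $r$ is deterministic, one can take $\pi\in\{0,1\}$.*

PROOF (a) Since $L_v(z^v)=0$, we have $r(z^v)=v$ almost surely. Applying (1) to $z^v$ gives $W_y[y,v-1]\ge\mathcal C_{y,v}$ for $v>y$, and $W_y[v,y-1]\ge\mathcal C_{y,v}$ for $v<y$. Take $v=1$, $v=K$ and $v=y\pm1$.

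(b) Let $z_k=1$ if $k<y$ or $v\le k<y'$, and let $z_k=0$ otherwise. Then $L_y(z)=W_y[v,y'-1]$ and $L_{y'}(z)=W_{y'}[y,v-1]$. Put $\pi=\Pr[r(z)\ge v]$. An output of at least $v$ costs rank $y$ at least $\mathcal C_{y,v}$. Any other output costs rank $y'$ at least $\mathcal C_{y',v}$. Now apply (1). ∎

We next extract a tree from arbitrary weights. The plan is to find a root that every rank can pay for and then recurse. Angelidakis et al. [11] used this plan to make hub labelings of trees hierarchical, and their rounding of fractional labelings loses a factor of 2 in a similar way.

**Theorem 2 (converse)** *Let $(W,r)$ be any reduction for $\mathcal C$. Put $\kappa=1$ if $r$ is deterministic and $\kappa=2$ otherwise. There is a fine search tree $T$ such that, for all $y$ simultaneously,*

$$|W_y|\ge c_y^\circ+S_y(T)/\kappa. \tag{3}$$

*Consequently, $|W_y^T|\le3|W_y|$ for all $y$. If $r$ is deterministic, then*

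$$|W^T_y|\le|W_y|+c_y-c_y^\circ\le2|W_y|\qquad\text{for all }y. \tag{4}$$

PROOF We claim that every interval $[a,b]$ with $a<b$ has a split $m\in[a,b-1]$ satisfying

$$\kappa\,W_y[m,b-1]\ge\mathcal C_{y,m}\qquad\text{for all }y\in[a,m-1], \tag{5}$$

$$\kappa\,W_{y'}[a,m]\ge\mathcal C_{y',m+1}\qquad\text{for all }y'\in[m+2,b]. \tag{6}$$

Condition (5) is vacuous for $m=a$. Choose the largest $m\le b-1$ for which it holds. If $m=b-1$, then (6) is vacuous. Otherwise (5) fails at $m+1$, so some $y\in[a,m]$ has

$$\kappa\,W_y[m+1,b-1]<\mathcal C_{y,m+1}.$$

Take any $y'\in[m+2,b]$ and apply Lemma 1(b) with $v=m+1$. The last display forces $\pi<1/\kappa$. In the deterministic case this means $\pi=0$, so in both cases $1-\pi\ge1/\kappa$. Hence

$$\kappa\,W_{y'}[a,m]\ge\kappa\,W_{y'}[y,m]\ge\mathcal C_{y',m+1},$$

which proves the claim.

Build $T$ by applying the claim recursively until all leaves are singletons. Fix $y$, and define $m_0>m_1>\cdots$ as in the proof of Theorem 1. For each split $m_i>y$, condition (5) reads

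$$\kappa\,W_y[m_i,m_{i-1}-1]\ge d_{y,m_i}.$$

These index ranges are disjoint and lie in $[y+1,K-1]$. Likewise, for each node $[a,b]$ on the path with split $m<y-1$, condition (6) gives $\kappa W_y[a,m]\ge d_{y,m}$. The next node on the path starts at $m+1$, so these ranges are disjoint too, and they lie in $[1,y-2]$. The remaining splits, $y-1$ and $y$, have $d_{y,m}=0$.

Thus the weights at positions other than $y-1$ and $y$ sum to at least $S_y(T)/\kappa$. Those two positions contribute at least $c_y^\circ$ by Lemma 1(a). This proves (3). The other statements follow from $|W^T_y|=c_y+S_y(T)$ and $c_y\le|W_y|$. ∎

Search trees are *exactly* optimal at two extremes. For convex rows they attain the lower bound $c_y$. For *flat* rows, which are constant on each side of the diagonal, we have $c_y=c_y^\circ$. Then (4) matches every deterministic reduction by a tree with no loss.

Asking a threshold question several times, with different weights on the copies, does not evade the lower bounds. It suffices to give all copies the same answer and add their weights. In particular, the bounds cover one-versus-one decompositions, because the question "rank $u$ or rank $v$?" is a threshold question with zero weight on all other ranks.

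## 3 Algorithms based on the framework

To obtain an algorithm, choose a tree $T$. Convert each training example $(\mathbf x,y)$ into the binary examples $((\mathbf x,k),z^y_k)$ with weights (2), train any binary learner once, and predict with $r_T$. We give two ways to choose $T$.

### 3.1 Trees fitted to the costs

Let $p$ be the distribution of the ranks, and let $\bar c=\sum_yp_yc_y$. Write $\rho_{\rm det}(\mathcal C,p)$ for the infimum of the mean mass $\sum_yp_y|W_y|$ over deterministic reductions. Write $\rho_{\rm rand}(\mathcal C,p)$ for the infimum over all reductions.

The usual recursion for optimal search trees applies. Set $V(a,b)=0$ if $[a,b]$ is a convex block, and otherwise set

$$V(a,b)=\min_{a\le m<b}\Big\{\sum_{y=a}^bp_yd_{y,m}+V(a,m)+V(m+1,b)\Big\}. \tag{7}$$

**Theorem 3 (the optimal constant of a cost matrix)** *Let $V=V(1,K)$. A deterministic reduction of mean mass $\bar c+V$ can be computed in $O(K^3)$ arithmetic operations, and*

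$$\max\{\bar c,V\}\le\rho_{\rm det}(\mathcal C,p)\le\bar c+V,\qquad\max\{\bar c,V/2\}\le\rho_{\rm rand}(\mathcal C,p)\le\bar c+V.$$

PROOF Induction on the length of the interval shows that $V=\min_T\sum_yp_yS_y(T)$, and the minimizers in (7) give an optimal tree. The inequalities then follow from Theorem 1, Lemma 1(a) and (3).

With prefix sums over $y$, each of the $O(K^3)$ candidates in (7) is evaluated in constant time. With prefix counts of the convexity violations in each row, each interval is tested for being a convex block in $O(K)$ time. ∎

### 3.2 One tree for all costs

A left step on the path of $y$ has weight at most $\mathcal C_{y,K}$, and a right step has weight at most $\mathcal C_{y,1}$. To compete with $c_y$, a tree should therefore limit the two kinds of steps separately. The binomial trees of Bentley and Brown [12] do this. Define

$$t_K=\min\Big\{t:\binom{2t}{t}\ge K\Big\}=\tfrac12\log_2K+\tfrac14\log_2\log_2K+O(1),$$

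where the estimate is Stirling's formula. For instance, $t_K\le3$ for $K\le20$, and $t_K\le5$ for $K\le252$.

**Theorem 4 (the worst-case price)**

*(a) There is a fine tree $T$, depending only on $K$, with $|W^T_y|\le t_Kc_y$ for every $\mathcal C$ and $y$.*

*(b) For every $\varepsilon>0$ there is a $\mathcal C$ for which every deterministic reduction has $\max_y|W_y|\ge(t_K-1)\,c/(1+\varepsilon)$.*

*(c) Every $\mathcal C$ has a randomized reduction with $|W_y|\le(\frac12\lceil\log_2K\rceil+1)\,c_y$ for all $y$.*

PROOF (a) We show by induction that an interval of at most $\binom{i+j}{i}$ ranks has a fine tree with at most $i$ left steps and $j$ right steps on each path. This is clear for a singleton. A larger interval forces $i,j\ge1$. By Pascal's rule, it splits into a nonempty left part of size at most $\binom{i+j-1}{i-1}$ and a nonempty right part of size at most $\binom{i+j-1}{i}$. This completes the induction. Take $i=j=t_K$.

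(b) In odd rows, let the cost be 1 for $k>y$ and $\varepsilon$ for $k<y$. In even rows, exchange these two values. The rows are flat and $c\le1+\varepsilon$.

Given a deterministic reduction, put $t=\lfloor\max_y|W_y|\rfloor$, which is at least $c_1=1$. By (4), some fine tree has $|W_y^T|\le|W_y|$ for all $y$. In this tree the path of each odd rank has at most $t$ left steps, and the path of each even rank has at most $t$ right steps.

Consider a node with an odd split $m$. The path of $m$ steps left there, and the path of $m+1$ steps right. The node is therefore reached by at most $t-1$ steps of each kind. There are $\lfloor K/2\rfloor$ odd splits, so

$$\lfloor K/2\rfloor\le\sum_{i,j=0}^{t-1}\binom{i+j}{i}=\binom{2t}{t}-1.$$

Hence $K<2\binom{2t}{t}\le\binom{2t+2}{t+1}$, which gives $t\ge t_K-1$.

(c) Let $\ell=\lceil\log_2K\rceil$, and draw $\sigma$ uniformly from $[0,2^\ell-1]$. Represent rank $y$ by the $\ell+1$ bits of $y-1+\sigma$. Build a fine tree $T_\sigma$ by splitting each interval on the most significant bit that is not constant on it.

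A zero bit of $y$ contributes at most $\mathcal C_{y,K}$ to its mass, and a one bit contributes at most $\mathcal C_{y,1}$. Each of the lower $\ell$ bits is uniformly distributed, so the expected mass is at most $(\ell/2+1)c_y$. Averaging Theorem 1 over $\sigma$ shows that the weights $\mathbb E_\sigma W^{T_\sigma}$ and the randomized rule $r_{T_\sigma}$ satisfy (1). ∎

The factor in (c) is also optimal up to an additive constant. For the classification cost we have $c\le2$, and Theorem 6 below shows that every reduction has $\max_y|W_y|\ge\log_2K$. Randomization thus saves exactly the second-order term of $t_K$, up to $O(1)$.

The tree in (a) turns each example into at most $2t_K$ binary examples of nonzero weight. Its rule does not depend on the costs, so (a) also holds when each example carries its own V-shaped cost vector, as in [3].

## 4 Generalization bounds

The generalization bounds in [1] inherit the assumption of monotonicity or convexity. We can now drop it. Write $y^{(k)}=2z^y_k-1$, and let $C(r,f)$ be the expected cost under $P$ when $r$ is applied to the answers of $f$. The proof combines the device of sampling one question per example, taken from [1], with standard Rademacher estimates [13].

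**Theorem 5 (generalization)** *Fix a reduction $(W,r)$. Let $\bar\rho=\mathbb E_P|W_y|$ and $\rho=\max_y|W_y|$.*

*(a) Let $\hat P$ be the distribution on triples $(\mathbf x,y,k)$ obtained by weighting $P$ by $W_{y,k}/\bar\rho$. Every binary classifier $f$ satisfies*

$$C(r,f)\le\bar\rho\cdot\hat P\big(y^{(k)}f(\mathbf x,k)\le0\big).$$

*(b) Fix $\Delta>0$ and a feature map $\psi$ into a separable Hilbert space with $\|\psi(\mathbf x,k)\|\le R$. With probability at least $1-\delta$ over $N$ i.i.d. examples, every $f=\langle\mathbf u,\psi\rangle$ with $\|\mathbf u\|\le1$ satisfies*

$$C(r,f)\le\frac1N\sum_{n=1}^N\sum_{k=1}^{K-1}W_{y_n,k}[\![y_n^{(k)}f(\mathbf x_n,k)\le\Delta]\!]+\rho\left(\frac{2R}{\Delta\sqrt N}+\sqrt{\frac{\ln(1/\delta)}{2N}}\right).$$

PROOF A wrong answer has $y^{(k)}f(\mathbf x,k)\le0$, so (a) follows by taking expectations in (1).

For (b), let $h(t)=\min\{1,\max\{0,1-t/\Delta\}\}$ and $g_f(\mathbf x,y)=\sum_kW_{y,k}\,h(y^{(k)}f(\mathbf x,k))$. Then $0\le g_f\le\rho$ and $C(r,f)\le\mathbb Eg_f$. The sample mean of $g_f$ is at most the first term of the bound.

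Let $D$ be the supremum over $f$ of $\mathbb Eg_f$ minus its sample mean. McDiarmid's inequality gives $D\le\mathbb ED+\rho\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.

Now draw $k$ with probability $W_{y,k}/|W_y|$, independently for each example. Then $g_f$ is the conditional mean of $|W_y|\,h(y^{(k)}f(\mathbf x,k))$. By Jensen's inequality, $\mathbb ED$ is at most the corresponding expected supremum for these sampled functions. Each is $(\rho/\Delta)$-Lipschitz in $f(\mathbf x,k)$, and the linear class has Rademacher complexity at most $R/\sqrt N$. Symmetrization and contraction give $\mathbb ED\le2\rho R/(\Delta\sqrt N)$. ∎

Theorem 3 achieves $\bar\rho=\bar c+V$, and Theorem 4 achieves $\rho\le t_Kc$. For convex rows, $V=0$, so $\bar\rho=\bar c\le c$, which recovers the constant of [1].

Our lower bounds on the mass are also lower bounds on any distribution-free guarantee of this form. Suppose a scheme samples question $k$ with probability $Q(k\mid y)$. Suppose its expected cost is at most $A$ times its binary error rate, for all $P$ and $f$. Taking $P$ to be a point mass shows that $W_{y,k}=A\,Q(k\mid y)$ satisfies (1), and these weights have mass $A$.

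## 5 Comparisons

### 5.1 Distance-based costs and the counting rule

Let $\mathcal C_{y,k}=\varphi(|y-k|)$, where $\varphi$ is nondecreasing, $\varphi(0)=0$ and $\varphi(1)>0$. For these costs the optimal mass has an explicit approximation, even over randomized rules. A similar dyadic sum bounds the cost of binary search in [10]. Our lower bound uses pairs of ranks whose distance is a power of two, as does the fractional covering bound of Chistikov et al. [14]. For the classification cost it takes the same value as theirs.

**Theorem 6 (distance-based costs)** *Let $\ell=\lceil\log_2K\rceil$, $M=\varphi(K-1)$ and $\Phi=\sum_{j=0}^{\ell-1}\varphi(2^j)$. The balanced fine tree has $|W^T_y|\le\Phi+M-\varphi(1)$ for all $y$. Every reduction has*

$$\frac1K\sum_y|W_y|\ge\Phi-3M.$$

*For the classification cost, the upper bound equals $\lceil\log_2K\rceil$ and the lower bound improves to $\log_2K$.*

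PROOF In the balanced tree, a node at depth $i$ has at most $2^{\ell-i}$ ranks. The root contributes at most $M$ to a mass. A node at depth $i\in[1,\ell-1]$ contributes at most $\varphi(2^{\ell-i})$. Summing gives the upper bound.

For the lower bound, take $j\in[0,\ell-2]$ and $y\in[1,K-2^{j+1}]$. Apply Lemma 1(b) with $v=y+2^j$ and $y'=y+2^{j+1}$, and add the two inequalities:

$$W_y[y+2^j,\,y+2^{j+1}-1]+W_{y'}[y'-2^{j+1},\,y'-2^j-1]\ge\varphi(2^j).$$

No entry of $W$ occurs in two of these inequalities, and no entry of the form $W_{y,y}$ or $W_{y,y-1}$ occurs in any. Summing them and using Lemma 1(a) gives

$$\sum_y|W_y|\ge2(K-1)\varphi(1)+\sum_{j=0}^{\ell-2}(K-2^{j+1})\varphi(2^j).$$

The right side is at least $K(\Phi-M)-2^\ell M\ge K(\Phi-3M)$. For the classification cost it equals $(\ell+1)K-2^\ell$. This is at least $K\log_2K$, because $2^\theta\le1+\theta$ for $\theta=\ell-\log_2K\in[0,1]$. ∎

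Reweighting the counting rule cannot give these bounds. Flipping any one entry of $z^y$ moves the count by one, so (1) forces $W_{y,k}\ge\varphi(1)$ for every $k$. Table 1 shows the difference. For the classification cost, the improvement is exponential.

Table 1: Least possible $\max_y|W_y|$ for some nonconvex costs

| $\varphi(t)$ for $t\ge1$ | Counting rule, any weights | Any rule and weights (attained, to the accuracy shown, by the balanced tree) |
|---|---|---|
| $1$ | $\ge K-1$ | between $\log_2K$ and $\lceil\log_2K\rceil$ |
| $\min\{t,\tau\}$, with $1\le\tau<K$ | $\ge K-1$ | $\tau\log_2(K/\tau)+O(\tau)$ |
| $\log_2(1+t)$ | $\ge K-1$ | $\frac12\log_2^2K+O(\log K)$ |
| $\sqrt t$ | $\ge K-1$ | $\Theta(\sqrt K)$ |

The lower bound in the last entry comes from Lemma 1(a).

### 5.2 Output codes

Output codes avoid the logarithm for the classification cost [8]. We show that any such scheme must use questions very unlike thresholds.

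A *question with at most $s$ changes* is a function $q:[1,K]\to\{0,1\}$ with $q(k)\ne q(k+1)$ for at most $s$ values of $k$. Thresholds have $s=1$. Reductions to a finite list of such questions are defined by (1), with correct answers $z^y_q=q(y)$. Let $H_n=\sum_{i=1}^n1/i$. The lower bound below weights pairs by their inverse distance, a technique from ordered search [15].

**Theorem 7 (questions with few changes)** *Let $1\le s<K$. For the classification cost, the least possible $\max_y|W_y|$ over reductions to questions with at most $s$ changes is $\Theta(\log K/\log(s+1))$. This holds with or without randomization.*

PROOF For a nonconstant question $q$, let $\tau_q(y)$ be the distance from $y$ to the nearest rank with the other answer. Given a pair $\{y,y'\}$, charge each question that separates the pair to the member with larger $\tau_q$, breaking ties arbitrarily. Answer each separating question wrongly for the charged member, and answer every other question correctly for both. For this vector $z$,

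$$L_y(z)+L_{y'}(z)\ge\Pr[r(z)\ne y]+\Pr[r(z)\ne y']\ge1.$$

Multiply by $1/|y-y'|$ and sum over all pairs. The right side sums to $K(H_K-1)$.

Consider the coefficient of $W_{y,q}$ on the left, and put $\tau=\tau_q(y)$. A contributing $y'$ has $q(y')\ne q(y)$ and $\tau_q(y')\le\tau$. Each change of $q$ borders exactly one run of ranks with answer $1-q(y)$, and accounts for at most $\tau$ such ranks. So there are at most $s\tau$ contributing ranks. All are at distance at least $\tau$ from $y$, with at most two at each distance. The coefficient is therefore at most

$$2\sum_{i=\tau}^{(s+1)\tau-1}\frac1i\le2H_s.$$

Hence $\max_y|W_y|\ge(H_K-1)/(2H_s)$.

For the upper bound, let $B$ be the largest power of two not exceeding $s+1$. Use a $B$-ary tree of intervals of depth $\lceil\log_BK\rceil$. At each node, index the children by distinct strings of $\log_2B$ bits, and ask for the $B-1$ nontrivial parities of the index. Extend each question outside the node by its value on the nearest child, so that it has at most $B-1\le s$ changes. Give it weight $4/B$ for ranks in the node and zero for the others.

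The rule descends to a child whose codeword is nearest to the answers. Distinct codewords differ in $B/2$ places. Leaving the path of $y$ therefore requires at least $B/4$ wrong answers at one node, which gives loss at least 1. Every mass is at most $4\lceil\log_BK\rceil$. ∎

In particular, a bounded mass requires questions with $K^{\Omega(1)}$ changes.

## 6 Conclusion

Ordinal regression reduces to weighted threshold classification for every V-shaped cost matrix and every binary classifier. The best deterministic constant equals an optimal search cost up to the additive term $\bar c$, and a reduction within a factor of 2 of it can be computed in cubic time. In the worst case, removing the Li–Lin assumption multiplies their constant by a factor between $t_K-1$ and $t_K$.

These results concern error bounds, not regret bounds, for weights fixed before training. The lower bounds do not apply to reductions trained in several rounds, such as those of [7]. We leave open the exact optimum for a general cost matrix, and whether the factor $\kappa=2$ in Theorem 2 is necessary.
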